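\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\mI}{\mathbf{m}_{\mathcal I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rms}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf The Price of Excitation in Barometer-Aided Tilt Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barometer allows an Inertial Measurement Unit (IMU) to recover the tilt of an accelerating vehicle, but the published observers are guaranteed to work only under persistent excitation, which fails in hover. This work determines how much excitation is needed. The setting is the kinematic IMU model in closed loop, with white sensor noise and a bounded, arbitrarily varying gyroscope bias. We find, up to universal constants, the least root-mean-square (rms) tilt error compatible with an rms horizontal acceleration $A$, for every $A$ between a noise-dependent threshold and $g$. The lower bound covers all feedback laws and all estimators. Multiplied by the cosine of the magnetic dip, it remains valid with an arbitrarily accurate magnetometer. The matching design uses only thrust and angular-rate commands, starts from any attitude, and keeps the altitude bounded in mean square. When the threshold is below $g$, it is also, up to a constant, the least horizontal acceleration with which the vehicle can avoid falling. Without bias or magnetometer, we obtain the exact asymptotic constant as the gyroscope noise tends to zero.
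\end{abstract}

\section{INTRODUCTION}
An aerial vehicle that loses its satellite signal still has to know which way is down. Its gyroscope drifts, and its accelerometer indicates the vertical only when there is no horizontal acceleration. Complementary filters \cite{mahony} accept this approximation, while velocity-aided observers \cite{hua,benallegue} remove it at the cost of another vector sensor. Nyoba Tchonkeu, Berkane and Hamel \cite{baro1} observed that a barometer can take the place of that sensor. They cascade a Riccati observer with a filter on $\mathrm{SO}(3)$ and give an almost-global stability result when the inertial specific force is persistently exciting (PE) in three directions. Their later work \cite{baro2} adds flight data and a locally exponentially stable observer for which PE of the horizontal acceleration is enough.

These results take the excitation as given and do not quantify the attainable accuracy. An autopilot, however, has to produce the excitation itself, and hover violates both PE conditions. Near hover the barometer senses a tilt only at second order and cannot tell its direction. Two questions thus remain. How much must a vehicle maneuver to know its tilt to a given accuracy? How level can it fly on these sensors? The Cram\'er--Rao bound of \cite{bonnabel} concerns vector measurements along a prescribed motion and does not answer them. The conflict between probing and regulation is that of dual control \cite{feldbaum}. It arises in stabilization at an unobservable target \cite{coron,brivadis} and in extremum control, where Roberts \cite{roberts} studied the probing of a drifting quadratic hill in noise. Information bounds for adaptive experiments with a fixed unknown parameter appear in \cite{pearlmutter,ziemann,tradeoff}. Here the unknown drifts on a sphere, partly adversarially, and is seen through a double integrator. The input that probes it must also keep the vehicle in the air.

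In this paper, we answer both questions for the kinematic model of \cite{baro1} with white noise and a bounded gyroscope bias. The answers are two explicit quantities $\cE(A)$ and $\theta_\star$, given in \eqref{eq:E} and \eqref{eq:theta}. We first bound the performance of every closed-loop policy (Theorem~\ref{th:lower}). We then construct a finite-dimensional policy that meets this bound up to a constant from every initial state (Theorem~\ref{th:upper}). For a universal $K$ and $Kg\theta_\star\le A\le g$, the least tilt error is therefore of order $\cE(A)$. If $\theta_\star\le1/K$, the least tilt of a thrust-propelled vehicle with thrust at most $3g$ is of order $\theta_\star$. Finally, without bias or magnetometer, the two bounds agree exactly in the limit of small gyroscope noise (Theorem~\ref{th:exact}). To our knowledge, these are the first optimality results and the first closed-loop guarantees for this model. The lower bound is of van Trees type \cite{gill}, in the path-space form that goes back to \cite{bobrovsky}. The design uses the classical devices of dither and demodulation \cite{roberts,combes}.

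\section{PRELIMINARY MATERIAL}
The Euclidean norm is $|\cdot|$, the canonical basis of $\mathbb R^3$ is $(\e_1,\e_2,\e_3)$, and $\mathbb S^2$ is the unit sphere. The matrix $x^\times$ satisfies $x^\times y=x\times y$. The projection $\Pi$ onto the closed unit ball of $\mathbb R^3$ is $1$-Lipschitz. For $n,w\in\mathbb S^2$ and $d=|n-w|$,
\begin{equation}\label{eq:sphere}
n^\top w=1-d^2/2,\qquad |n\times w|^2=d^2-d^4/4 .
\end{equation}
The letter $C$ denotes a universal constant that may change from line to line.

We use Girsanov's theorem \cite{karatzas} in the following form. Let $W$ be a vector Brownian motion for a filtration $(\mathcal F_s)$. Let $\vartheta^\epsilon=\epsilon\vartheta+O(\epsilon^2)$ be progressively measurable on $[0,t]$, with deterministic bounds on $\vartheta$ and on the remainder. Then $W-\int\vartheta^\epsilon ds$ is a Brownian motion under a probability that agrees with the original one on $\mathcal F_0$ and has density
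\begin{equation}\label{eq:girsanov}
1+\epsilon\int_0^t\vartheta^\top dW+O(\epsilon^2)\quad\text{in }L^2 .
\end{equation}

\section{PROBLEM DESCRIPTION}
Let $R\in\mathrm{SO}(3)$ be the attitude, $g\e_3$ the gravity vector, and $z=R^\top\e_3$ the tilt. Let $h$ and $v$ be the position and velocity along $\e_3$. With $\bw$ and $\ba$ the readings of the gyroscope and accelerometer, the model is
\begin{align}
dR&=R\circ\big((\bw+b)\,dt+\sigma_g\,dW_g\big)^\times,\label{eq:R}\\
dh&=v\,dt,\qquad dv=(g+\ba^\top z)\,dt+\sigma_a\,dW_a,\label{eq:v}\\
dy_b&=h\,dt+\sigma_b\,dW_b .\label{eq:y}
\end{align}
Here $\circ$ is the Stratonovich differential, $y_b$ is the integrated barometer output, and $\sigma_g,\sigma_a,\sigma_b>0$. The standard Brownian motions are independent, with $W_g$ three-dimensional. An \emph{admissible bias} $b$ is any progressively measurable process with $|b|\le B$, where $B\ge0$. Horizontal position and velocity affect no measurement and are omitted.

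The lower bounds also allow a magnetometer
\begin{equation}\label{eq:m}
dy_m=R^\top\mI\,dt+\sigma_m\,dW_m,\qquad \mI\in\mathbb S^2,
\end{equation}
with any $\sigma_m>0$. We set $\kappa=|\e_3\times\mI|$ if it is present and $\kappa=1$ otherwise.

A \emph{policy} chooses $\bw(t)$, $\ba(t)$ and an estimate $\hat z(t)\in\mathbb S^2$ as bounded measurable causal functions of the measurements and of an independent random seed. The bound is arbitrary. Inner loops are thus assumed to impose the IMU readings, and no aerodynamic model supplies further information on the attitude. Preplanned IMU profiles are a special case.

For a closed-loop signal $X$, define the worst-case rms value
\[
\rms X=\sup\ \limsup_{T\to\infty}\Big(\frac1T\int_0^T\E|X(t)|^2dt\Big)^{1/2},
\]
where the supremum is over initial states and admissible biases. Since $|\ba\times z|$ is the size of the horizontal part of $R\ba$, we call $\rms{\ba\times z}$ the \emph{excitation}. A policy is \emph{sustaining} if $\E v(t)/t\to0$ for every initial state and admissible bias. This is a weak way of saying that the vehicle does not fall. The quantities to be determined are
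\begin{align*}
e_\star(A)&=\inf\{\rms{\hat z-z}:\ \rms{\ba\times z}\le A\},\\
A_\star&=\inf\{\rms{\ba\times z}:\ \text{the policy is sustaining}\}.
\end{align*}

Two scales govern the problem. Over a time $\tau$, the integrated gyroscope drifts by about $\rho(\tau)$, and a vertical acceleration can be resolved to about $\mu(\tau)$, where
\[
\rho(\tau)=\max\{\sigma_g\sqrt\tau,\,B\tau\},\quad
\mu(\tau)=\max\Big\{\frac{\sigma_a}{\tau^{1/2}},\frac{\sigma_b}{\tau^{5/2}}\Big\}.
\]
For $A>0$, let $\tau_A$ be the unique solution of $A\rho(\tau)=\mu(\tau)$, and put $\cE(A)=\rho(\tau_A)$. This is the largest of the four values at which a term of $\rho$ crosses a term of $\mu/A$:
\begin{multline}\label{eq:E}
\cE(A)=\max\Big\{\Big(\frac{\sigma_g\sigma_a}{A}\Big)^{\frac12},\ \Big(\frac{B\sigma_a^2}{A^2}\Big)^{\frac13},\\
\Big(\frac{\sigma_g^5\sigma_b}{A}\Big)^{\frac16},\ \Big(\frac{B^5\sigma_b^2}{A^2}\Big)^{\frac17}\Big\}.
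\end{multline}
The function $\cE$ is decreasing, and $\cE(g\theta)=\theta$ has the unique solution
\begin{multline}\label{eq:theta}
\theta_\star=\max\Big\{\Big(\frac{\sigma_g\sigma_a}{g}\Big)^{\frac13},\ \Big(\frac{B\sigma_a^2}{g^2}\Big)^{\frac15},\\
\Big(\frac{\sigma_g^5\sigma_b}{g}\Big)^{\frac17},\ \Big(\frac{B^5\sigma_b^2}{g^2}\Big)^{\frac19}\Big\}.
\end{multline}

\section{LIMITS ON EVERY POLICY}
This section compares the true attitude with one that has been slowly rotated about a fixed inertial axis. The rotation is charged to the gyroscope errors, and its effect on the vertical motion is charged to the accelerometer or to the barometer. The measurements stay the same, so the policy acts identically in both cases.

\subsection{An Information Identity}
Fix $\xi\in\mathbb S^2$, with $\xi=\mI$ if a magnetometer is present. Fix also a policy and an initial state. For a bounded deterministic function $\beta$, let $\E_\beta$ be the expectation under the bias $b=\beta R^\top\xi$. This closed loop has a weak solution that is unique in law, by the usual change of measure that turns the measurements into independent Brownian motions \cite[Sec.~5.3]{karatzas}.

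Let $\phi$ be Lipschitz on $[0,t]$, with $\phi(0)=0$ and $\phi(t)=1$. Put $\ell=(\e_3\times\xi)^\top R\ba$, so that $|\ell|\le|\ba\times z|$, and define
\begin{align*}
S_g&=\frac1{\sigma_g}\int_0^t\dot\phi\,\xi^\top R\,dW_g,\qquad
S_a=\frac1{\sigma_a}\int_0^t\phi\,\ell\,dW_a,\\
S_b&=\frac1{\sigma_b}\int_0^t\Big(\int_0^s(s-s')\phi(s')\ell(s')\,ds'\Big)dW_b(s).
\end{align*}

\begin{lemma}\label{lem:ibp}
Let $\zeta\in\mathbb R^3$ be a bounded function of the seed and of the measurements up to time $t$, and let $r=R(t)\zeta$. Then, for both $S=S_a$ and $S=S_b$,
\begin{equation}\label{eq:ibp}
\frac{d}{d\epsilon}\Big|_{0}\E_{\beta+\epsilon\dot\phi}[r]
=\E_\beta[rS_g]=\E_\beta[\xi\times r+rS].
\end{equation}
\end{lemma}

\begin{proof}
Replacing $\beta$ by $\beta+\epsilon\dot\phi$ amounts to giving $W_g$ the drift $\epsilon\dot\phi R^\top\xi/\sigma_g$. The first equality follows from \eqref{eq:girsanov}.

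For the second, take a solution for $\beta$ and set $R^\epsilon=\exp(\epsilon\phi\,\xi^\times)R$. Since $(R^\epsilon)^\top\xi=R^\top\xi$, the process $R^\epsilon$ solves \eqref{eq:R} with the same $\bw$ and $W_g$ and with $\beta+\epsilon\dot\phi$ in place of $\beta$. It also leaves \eqref{eq:m} unchanged. The drift in \eqref{eq:v} changes by
\[
\Delta^\epsilon=\e_3^\top(R^\epsilon-R)\ba=\epsilon\phi\ell+O(\epsilon^2).
\]
There are two ways to restore \eqref{eq:v}--\eqref{eq:y} without changing $y_b$. One may keep $(h,v)$ and replace $dW_a$ by $dW_a-\Delta^\epsilon dt/\sigma_a$. Alternatively, one may keep $W_a$, put $v^\epsilon=v+\int\Delta^\epsilon$ and $h^\epsilon=h+\iint\Delta^\epsilon$, and replace $dW_b$ by $dW_b-(h^\epsilon-h)dt/\sigma_b$.

In both cases the measurements, and hence $\bw$, $\ba$ and $\zeta$, are unchanged. By \eqref{eq:girsanov}, the new noises are Brownian under the density $1+\epsilon S+O(\epsilon^2)$, with $S=S_a$ and $S=S_b$ respectively. Uniqueness in law gives
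\[
\E_{\beta+\epsilon\dot\phi}[r]=\E_\beta\big[(1+\epsilon S)\exp(\epsilon\xi^\times)r\big]+O(\epsilon^2),
\]
and it remains to differentiate at $\epsilon=0$.
\end{proof}

\subsection{Lower Bounds on Error and Excitation}

\begin{theorem}\label{th:lower}
Consider any policy with excitation at most $A>0$, and let $e=\rms{\hat z-z}$. Then
\begin{equation}\label{eq:lowe}
e\ge\tfrac{\kappa}{4}\min\{1,\cE(A)\}.
\end{equation}
If the policy is sustaining, then
\begin{equation}\label{eq:lowA}
A\ge\tfrac{\kappa}{4}\,g\min\{1,\theta_\star\}.
\end{equation}
Without a magnetometer, one also has
\begin{equation}\label{eq:sharp}
e^2A\ge2\sqrt2\,\sigma_g\sigma_a\,\max\{0,1-e^2/2\}^2,
\end{equation}
and every sustaining policy satisfies
\begin{equation}\label{eq:sharpA}
A\ge\max\big\{g\theta_\star/4,\ \sqrt2\,(g^2\sigma_g\sigma_a)^{1/3}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\xi=\mI$, or $\xi=\e_1$ if there is no magnetometer. Choose the horizontal axes so that $\xi=\kappa\e_1+\xi_3\e_3$. Let $\tau=\tau_A$, so that $\rho=\mu/A=\cE(A)$. For $t\in[k\tau,(k+1)\tau)$ with $k\ge1$, let $\phi$ vanish up to $t_0=(k-1)\tau$, rise linearly to $1$ at $k\tau$, and then stay equal to $1$.

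We first choose the bias. If $\rho=\sigma_g\sqrt\tau$, take $\beta=0$ and $S_0=S_g$. Then $\E S_0^2=\rho^{-2}$, and \eqref{eq:ibp} reads
\begin{equation}\label{eq:score}
\E[\xi\times r]=\E[r(S_0-S)].
\end{equation}
Otherwise $\rho=B\tau$. Let $\beta$ equal $\beta_j$ on $[j\tau,(j+1)\tau)$, where the $\beta_j$ are independent, with density $\varpi(x)=B^{-1}\cos^2(\pi x/2B)$ on $[-B,B]$. This bias is admissible. Adding $\epsilon\dot\phi$ shifts $\beta_{k-1}$ by $\epsilon/\tau$, so Lemma~\ref{lem:ibp} gives
\[
\tau^{-1}\partial_{\beta_{k-1}}\E_\beta[r]=\E_\beta[\xi\times r+rS].
\]
This derivative is bounded, and $\varpi(\pm B)=0$. Integration by parts against $\varpi$ therefore yields \eqref{eq:score} with $S_0=-\tau^{-1}(\varpi'/\varpi)(\beta_{k-1})$, for which $\E S_0^2=\pi^2/\rho^2$. In both cases $\E[S_0S]=0$.

We next choose $S$. Take $S=S_a$ if $\mu=\sigma_a\tau^{-1/2}$, and $S=S_b$ otherwise. The It\^o isometry and the Cauchy--Schwarz inequality give
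\[
\E S_a^2\le\frac1{\sigma_a^2}\int_{t_0}^t\E\ell^2ds,\qquad
\E S_b^2\le\frac{(2\tau)^4}{12\sigma_b^2}\int_{t_0}^t\E\ell^2ds .
\]
Thus $\E S^2\le\frac{4}{3\mu^2\tau}\int_{t_0}^t\E\ell^2ds$. Since $t-t_0\le2\tau$, the long-run average over $t$ of $\E(S_0-S)^2$ is at most
\[
\frac{\pi^2}{\rho^2}+\frac{8A^2}{3\mu^2}\le\frac{13}{\cE(A)^2}.
\]

The second component of \eqref{eq:score} is
\[
\kappa\,\E r_3=\E[\xi_3r_1-r_2(S_0-S)],
\]
where $r_3=z^\top\zeta$ and $r_1^2+r_2^2=|z\times\zeta|^2$. Averaging over $t$ and applying Cauchy--Schwarz, we obtain, for every bounded causal $\zeta(t)$,
\begin{multline}\label{eq:master}
\kappa\liminf_{T\to\infty}\frac1T\int_0^T\E[z^\top\zeta]\,dt\\
\le\rms{z\times\zeta}\Big(1-\kappa^2+\frac{13}{\cE(A)^2}\Big)^{1/2}.
\end{multline}

Take $\zeta=\hat z$. By \eqref{eq:sphere},
\[
\kappa(1-e^2/2)\min\{1,\cE(A)\}\le\sqrt{14}\,e .
\]
This proves \eqref{eq:lowe} if $e\le1/4$, because $31/(32\sqrt{14})>1/4$. For $e>1/4$ there is nothing to prove.

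Now take $\zeta=-\ba/g$. For a sustaining policy, \eqref{eq:v} shows that the average in \eqref{eq:master} tends to $1$. In other words, the specific force of a vehicle that does not fall is itself an estimate of the vertical. Hence $\kappa\min\{1,\cE(A)\}\le\sqrt{14}\,A/g$. Either $A\ge g\theta_\star$ or $\cE(A)\ge\theta_\star$, and \eqref{eq:lowA} follows in both cases. When $\kappa=1$, \eqref{eq:master} gives $\cE(A)\le\sqrt{13}\,A/g$, and the same alternative gives $A\ge g\theta_\star/4$.

Finally, suppose that there is no magnetometer. Take $\beta=0$ and $\phi(s)=\psi(t-s)$, where $\psi$ is Lipschitz with compact support in $[0,\infty)$, $\psi(0)=1$, and $t$ lies beyond that support. Let $Z_i$ be the value of $S_g-S_a$ for $\xi=\e_i$, $i=1,2$. By \eqref{eq:ibp},
\[
2\,\E r_3=\E[r_1Z_2-r_2Z_1].
\]
The two values of $\ell^2$ add up to $|\ba\times z|^2$. The long-run average of $\E(Z_1^2+Z_2^2)$ is therefore at most
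\[
\frac2{\sigma_g^2}\int_0^\infty\dot\psi^2ds+\frac{A^2}{\sigma_a^2}\int_0^\infty\psi^2ds .
\]
This tends to $\sqrt2A/(\sigma_g\sigma_a)$ as $\psi$ tends to $\exp(-A\sigma_gs/(\sqrt2\sigma_a))$ in $H^1$. Consequently
\[
2\liminf_{T\to\infty}\frac1T\int_0^T\E[z^\top\zeta]\,dt
\le\rms{z\times\zeta}\Big(\frac{\sqrt2A}{\sigma_g\sigma_a}\Big)^{1/2}.
\]
The same two choices of $\zeta$ prove \eqref{eq:sharp} and the rest of \eqref{eq:sharpA}.
\end{proof}

\section{PROPOSED OBSERVER AND PROBING DESIGN}
This section constructs a policy that alternates a short circular probe with a realignment of the thrust axis. It uses no magnetometer.

\subsection{Probing and Tilt Estimation}
Let $\dot Q=Q\bw^\times$ with $Q(0)=I_3$, and set $w=Qz$ and $f=Q\ba$. The matrix $Q$ is known, $\ba^\top z=f^\top w$, and, in It\^o form,
\begin{equation}\label{eq:w}
dw=w\times Q(b\,dt+\sigma_g\,dW_g)-\sigma_g^2w\,dt .
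\end{equation}
We prescribe $f\ne0$ so that $\nu=-f/|f|$ is Lipschitz and $\nu(0)=\e_3$, and we command
\begin{equation}\label{eq:cmd}
\ba=-|f|\,\e_3,\qquad\bw=Q^\top(\nu\times\dot\nu).
\end{equation}
Then $Q\e_3=\nu$, since both solve $\dot x=(\nu\times\dot\nu)\times x$, and so $Q\ba=f$ as required. Only thrust along one body axis is used.

On $[0,1]$, define
\[
\chi_0=1-\cos2\pi s,\quad \chi_1=\chi_0\cos6\pi s,\quad \chi_2=\chi_0\sin6\pi s .
\]
These functions are orthogonal in $L^2$ and vanish at both ends together with their first derivatives. Moreover, $\int\chi_0=1$, while $\int\chi_j=0$ and $\int\chi_j^2=3/4$ for $j=1,2$.

The parameters are a duration $\tau>0$, an amplitude $\alpha\in(0,2g]$, and gains $0<\gamma_0\le\gamma\le1$. Cycle $k$ starts at $t_k=2k\tau$. Write $Q_k=Q(t_k)$ and $n_k=Q_k\e_3$. The observer state $\hat w_k$ lies in the unit ball and satisfies $\hat w_k=|\hat w_k|n_k$, with $\hat w_0=\e_3$. Throughout the cycle, the output is $\hat z=Q^\top n_k$. Each cycle has three steps.

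\emph{1) Probe.} For $t=t_k+\tau s$ with $s\in[0,1]$, apply
\begin{equation}\label{eq:probe}
f=Q_k\,[\,\alpha\chi_1(s)\ \ \alpha\chi_2(s)\ \ {-g}\,]^\top
\end{equation}
and accumulate, for $j=0,1,2$,
\[
Y_j=\frac1{\tau^3}\int_{t_k}^{t_k+\tau}\chi_j''(s)\,dy_b-g\int_0^1\chi_j\,ds .
\]

\emph{2) Update.} With $\Gamma_k=Q_k\,\mathrm{diag}(\gamma,\gamma,\gamma_0)\,Q_k^\top$, set
\begin{align}
\bar w_k&=Q_k\Big[\,\frac{4Y_1}{3\alpha}\ \ \frac{4Y_2}{3\alpha}\ \ {-\frac{Y_0}{g}}\,\Big]^\top,\notag\\
\hat w_{k+1}&=\Pi\big(\hat w_k+\Gamma_k(\bar w_k-\hat w_k)\big).\label{eq:update}
\end{align}
Let $n_{k+1}=\hat w_{k+1}/|\hat w_{k+1}|$, or $n_{k+1}=n_k$ if $\hat w_{k+1}=0$.

\emph{3) Realign.} On $[t_k+\tau,t_{k+1}]$, apply $f=-(g+u_k)\nu$, where $\nu$ moves at constant speed along a shortest arc from $n_k$ to $n_{k+1}$. The altitude command $u_k\in[-g/2,g/2]$ is specified in \eqref{eq:u} below.

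These steps give $|\bw|\le C/\tau$. For the analysis, let $\E_k$ be the expectation conditional on $\mathcal F_{t_k}$, and write $w_k=w(t_k)$ and
\begin{gather*}
d_k=|n_k-w_k|,\qquad \delta_k=\sup_{[t_k,t_{k+1}]}|w-w_k|,\\
\eta_k=d_k+d_{k+1}+\delta_k .
\end{gather*}
Extend $\chi_0$ by zero to the second half of the cycle. Let $u(t)$ equal $0$ on the first half and $u_k$ on the second.

\begin{lemma}\label{lem:cycle}
Assume $\rho=\rho(\tau)\le1$. Then $\E_k\delta_k^4\le C\rho^4$, and $\bar w_k=w_k+N_k+D_k$ with
\begin{equation}\label{eq:D}
|D_k|\le C\delta_k\Big(1+\frac g\alpha(d_k+\delta_k)\Big).
\end{equation}
The components of $Q_k^\top N_k$ are Wiener integrals over the cycle with respect to $(W_a,W_b)$. Their variances $\Sigma_1,\Sigma_2,\Sigma_3$ are at most $C\mu(\tau)^2/\alpha^2$, and
\begin{equation}\label{eq:Sigma}
\Sigma_1+\Sigma_2\le\frac{8\sigma_a^2}{3\alpha^2\tau}+\frac{C\sigma_b^2}{\alpha^2\tau^5}.
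\end{equation}
Moreover, throughout cycle $k$,
\begin{gather}
|\hat z-z|\le d_k+\delta_k,\qquad |z-\e_3|\le2\alpha/g+2\eta_k,\label{eq:b1}\\
|\ba\times z|\le\alpha\chi_0+3g\eta_k,\qquad |g+\ba^\top z+u|\le5g\eta_k .\label{eq:b2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:w} and the Burkholder--Davis--Gundy inequality,
\[
(\E_k\delta_k^4)^{1/4}\le2B\tau+2\sigma_g^2\tau+C\sigma_g\sqrt\tau\le C\rho .
\]
Two integrations by parts, which have no boundary terms, give
\[
Y_j=\int_0^1\chi_jf^\top w\,ds+\frac{\sigma_a}{\tau}\int\chi_j\,dW_a+\frac{\sigma_b}{\tau^3}\int\chi_j''\,dW_b .
\]
The last two terms define $N_k$. Their total variance is $\sigma_a^2\tau^{-1}\int\chi_j^2+\sigma_b^2\tau^{-5}\int(\chi_j'')^2$, which gives the claims on the $\Sigma_j$. If $w$ is replaced by $w_k$ in the first term, orthogonality shows that its contribution to $\bar w_k$ is exactly $w_k$. The remainder defines $D_k$, and $|D_k|\le C\alpha^{-1}\sup|f^\top(w-w_k)|$, the supremum being over the probe. By \eqref{eq:sphere}, $w_k^\top(w-w_k)=-|w-w_k|^2/2$. Hence
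\[
|f^\top(w-w_k)|\le2\alpha\delta_k+g\big(d_k\delta_k+\delta_k^2/2\big),
\]
which proves \eqref{eq:D}.

Next, $|\hat z-z|=|n_k-w|\le d_k+\delta_k$ and $|z-\e_3|=|w-\nu|$. In the first half of the cycle, $f+gn_k$ is orthogonal to $n_k$ and has norm $\alpha\chi_0\le4g$. Thus $|\nu-n_k|\le2\alpha/g$ and $|f\times w|\le\alpha\chi_0+g\eta_k$. Also,
\[
g+f^\top w=g(1-n_k^\top w)+(f+gn_k)^\top(w-n_k)
\]
has modulus at most $5g\eta_k$. In the second half, $|\nu-n_k|\le|n_{k+1}-n_k|\le\eta_k$, so $|\nu-w|\le2\eta_k$. There $|f|\le3g/2$ and $g+f^\top w+u=|f|(1-\nu^\top w)$. These facts give \eqref{eq:b1} and \eqref{eq:b2}.
\end{proof}

Estimate \eqref{eq:D} is what permits a probe much smaller than $g$. An arbitrary drift of size $\delta_k$ would corrupt $\bar w_k$ by $g\delta_k/\alpha$. Because $|w|=1$, the actual drift is almost orthogonal to the thrust, and this error gains the factor $d_k+\delta_k$. The linear model of \cite{baro1} does not use this constraint.

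\subsection{Altitude Regulation}
During the probe, also compute
\[
\check h_k=\frac1\tau\int_{t_k}^{t_k+\tau}\!dy_b,\qquad
\check v_k=\frac{12}{\tau^2}\int_{t_k}^{t_k+\tau}\!\big(s-\tfrac12\big)dy_b .
\]
Up to Gaussian noise, these are weighted averages of $h$ and $v$ over the probe. Set
\begin{equation}\label{eq:u}
u_k=\frac g2\,\sgn\big(\lambda g\check h_k+2\check v_k|\check v_k|\big).
\end{equation}
The analysis combines a homogeneous Lyapunov function of the kind used in \cite{cruz} with the drift argument of \cite{hajek}.

\begin{lemma}\label{lem:alt}
There are universal constants $\lambda,\eta_\ast>0$ with the following property. Suppose that $\rho(\tau)\le1$ and that, for some integer $J\ge1$ and all $i\ge0$,
\begin{equation}\label{eq:small}
\frac1J\sum_{k=i}^{i+J-1}\E_i\eta_k\le\eta_\ast\quad\text{almost surely}.
\end{equation}
Then $\sup_t\E h(t)^2$ and $\sup_t\E v(t)^2$ are finite.
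\end{lemma}

\begin{proof}
Put $H=\lambda gh$ and
\[
V(H,v)=\big(\tfrac23|H|^{3/2}+Hv+\tfrac23|v|^3\big)^{1/3}.
\]
By Young's inequality, $V$ is positive definite. It is $C^1$ off the origin, and $V(c^2H,cv)=cV(H,v)$ for $c>0$. Homogeneity gives $|v|\le CV$, $|H|\le CV^2$, $|\partial_vV|\le C$ and $|\partial_H(V^2)|\le C$.

The sign of $\partial_vV$ is that of $H+2v|v|$. Where this quantity vanishes on $\{V=1\}$, we have $3v\,\partial_HV=(1-\sqrt2)v^2<0$. By compactness, there are universal $\lambda,c_1>0$ such that
\begin{equation}\label{eq:clf}
2\lambda v\,\partial_HV-\tfrac12|\partial_vV|\le-c_1
\end{equation}
on $\{V=1\}$. By homogeneity, \eqref{eq:clf} holds everywhere off the origin.

Condition on $\mathcal F_{t_i}$, and let $\Delta$ denote increments over $[t_i,t_{i+J}]$. Write $v_i$ and $V_i$ for the initial values, and let $Z=\sup|v(t)-v_i|$ over this interval. The drift of $v$ is bounded, so $Z$ has all exponential moments, uniformly in the past. Also,
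\[
|\Delta H-2J\tau\lambda gv_i|\le2J\tau\lambda gZ .
\]
The derivative bounds give
\[
|\Delta V|\le CZ+C\min\Big\{\frac{|\Delta H|}{V_i},|\Delta H|^{1/2}\Big\}\le C'(1+Z),
\]
where $C'$ does not depend on the past.

Now let $V_i\to\infty$ and rescale $(H,v)$ to $(H/V_i^2,v/V_i)$. Over the interval, the rescaled state and the rescaled estimates $(\lambda g\check h_k,\check v_k)$ differ from the rescaled initial state by $O(1/V_i)$ in probability. The gradient of $V$ is uniformly continuous near $\{V=1\}$, and $\big|x\sgn x'-|x|\big|\le2|x-x'|$ for real $x,x'$. With derivatives taken at the initial state, it follows that
\begin{align*}
\Delta V&=2J\tau\lambda g\,v_i\,\partial_HV+\partial_vV\,\Delta v+o(1),\\
u_k\,\partial_vV&=\tfrac g2|\partial_vV|+o(1),\qquad i\le k<i+J .
\end{align*}
The remainders tend to zero in probability, uniformly in the past. They are dominated by a multiple of $1+Z$, so they also tend to zero in mean. By \eqref{eq:v} and \eqref{eq:b2},
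\[
\Big|\E_i\Big[\Delta v+\tau\sum_ku_k\Big]\Big|\le10g\tau\sum_k\E_i\eta_k .
\]
Together with \eqref{eq:small} and \eqref{eq:clf}, this yields
\[
\E_i\Delta V\le Jg\tau(-c_1+C\eta_\ast)+o(1).
\]

Choose $\eta_\ast$ so that $C\eta_\ast\le c_1/2$. Then $\E_i\Delta V\le-c_1Jg\tau/4$ whenever $V_i$ exceeds some deterministic level. A second-order expansion of the exponential now gives $\vartheta>0$ and $q<1$ such that $\E_i\exp(\vartheta\Delta V)\le q$ above that level. Below it, $\E_i\exp(\vartheta V_{i+J})$ is at most a constant $C''$. Hence
\[
\E\exp(\vartheta V_{i+J})\le q\,\E\exp(\vartheta V_i)+C'' .
\]
All moments of $V$ are therefore bounded at the times $t_0,t_J,t_{2J},\dots$, and the bound on $Z$ covers the intermediate times.
\end{proof}

\subsection{Global Convergence and Optimality}
From now on, $\lambda$ has the value given by Lemma~\ref{lem:alt}.

\begin{theorem}\label{th:upper}
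There are universal constants $K,C\ge1$ such that the following holds. Assume $Kg\theta_\star\le A\le g$, and run the policy with $\tau=\tau_A$, $\alpha=A$ and $\gamma=\gamma_0=1$. Then, for every initial state, admissible bias and $t\ge0$,
\begin{equation}\label{eq:up}
\big(\E|\hat z(t)-z(t)|^2\big)^{1/2}\le C\cE(A)+4\cdot2^{-t/(2\tau)} .
\end{equation}
Moreover, $\rms{\ba\times z}\le A$ and $\rms{z-\e_3}\le CA/g$. The thrust $|\ba|$ stays in $[g/2,3g]$, and $h$ and $v$ are bounded in mean square. In particular, the policy is sustaining.
\end{theorem}

\begin{proof}
Since $\cE$ is decreasing and $A\ge g\theta_\star$,
\begin{equation}\label{eq:rho}
\rho=\frac\mu A=\cE(A)\le\theta_\star\le\frac{A}{Kg}\le\frac1K .
\end{equation}
From $|n_k-\hat w_k|=1-|\hat w_k|\le|\hat w_k-w_k|$ we get
\begin{equation}\label{eq:norm}
d_k\le2|\hat w_k-w_k| .
\end{equation}
Here $\hat w_{k+1}=\Pi(\bar w_k)$, and $\Pi$ fixes $w_{k+1}$. Therefore
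\[
d_{k+1}\le2\big(|N_k|+|D_k|+\delta_k\big).
\]
Fix $i\ge0$ and write $\|X\|=(\E_i|X|^2)^{1/2}$. For $k\ge i$, conditioning on $\mathcal F_{t_k}$ gives $\|d_k\delta_k\|\le C\rho\|d_k\|$. Lemma~\ref{lem:cycle} and \eqref{eq:rho} then imply
\[
\|d_{k+1}\|\le C\rho+C\frac{g\rho}{A}\big(\|d_k\|+\rho\big)\le C\rho+\frac CK\|d_k\| .
\]
Choose $K$ so large that the last coefficient is at most $1/2$. Since $d_i\le2$,
\begin{equation}\label{eq:contr}
\|d_k\|\le2\cdot2^{i-k}+C\rho,\qquad\|\eta_k\|\le3\cdot2^{i-k}+C\rho,
\end{equation}
with constants independent of $K$. Taking $i=0$ and using \eqref{eq:b1} proves \eqref{eq:up} and the bound on $\rms{z-\e_3}$.

The mean of $\chi_0^2$ over a full cycle is $3/4$. Thus \eqref{eq:b2} gives
\[
\rms{\ba\times z}\le\frac{\sqrt3}2A+Cg\rho\le\Big(\frac{\sqrt3}2+\frac CK\Big)A\le A
\]
for large $K$. By \eqref{eq:rho} and \eqref{eq:contr}, condition \eqref{eq:small} holds for large $K$ and $J$, so Lemma~\ref{lem:alt} applies. Finally, $g\le|f|\le\sqrt5\,g$ during a probe, and $g/2\le|f|\le3g/2$ otherwise.
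\end{proof}

\begin{corollary}\label{cor}
Assume $\theta_\star\le1/K$. Then
\begin{gather*}
\tfrac\kappa4\,\cE(A)\le e_\star(A)\le C\,\cE(A)\quad\text{for }Kg\theta_\star\le A\le g,\\
\tfrac\kappa4\,g\theta_\star\le A_\star\le Kg\theta_\star .
\end{gather*}
Among sustaining policies with $\ba=-|\ba|\e_3$ and $|\ba|\le3g$, the infimum of the true tilt $\rms{z-\e_3}$ lies between $\kappa\theta_\star/12$ and $C\theta_\star$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:lower} and~\ref{th:upper}, taking $A=Kg\theta_\star$ for the last two upper bounds. For the last lower bound, use $|\ba\times z|\le3g|z-\e_3|$.
\end{proof}

Some bound on $\theta_\star$ is necessary in Theorem~\ref{th:upper}. By \eqref{eq:sharpA}, if $\theta_\star>12$, no magnetometer-free policy with $|\ba|\le3g$ is sustaining.

\subsection{The Exact Constant for Accurate Gyroscopes}
With small gains, the observer averages over many cycles and attains \eqref{eq:sharp} asymptotically.

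\begin{theorem}\label{th:exact}
Assume that $B=0$ and that there is no magnetometer. For fixed $\sigma_a,\sigma_b>0$ and $0<A\le g$,
\[
\lim_{\sigma_g\to0}\frac{A\,e_\star(A)^2}{\sigma_g\sigma_a}=2\sqrt2 .
\]
The limit is unchanged if only policies that keep $h$ and $v$ bounded in mean square are allowed.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:sharp} gives the lower bound. For the upper bound, fix $\tau>0$, $0<\alpha<2A/\sqrt3$ and $0<p_0\le p$. Take $\gamma=p\sigma_g$ and $\gamma_0=p_0\sigma_g$, with $\sigma_g$ small. Constants in $O(\cdot)$ may depend on the fixed parameters, but not on $\sigma_g$, $k$ or the initial state.

Let $x_k=\hat w_k-w_k$, so that $|x_k|\le2$. By \eqref{eq:update},
\begin{gather}
|x_{k+1}|\le|(I_3-\Gamma_k)x_k+G_k|,\label{eq:x}\\
G_k=\Gamma_k(N_k+D_k)-(w_{k+1}-w_k).\notag
\end{gather}
By \eqref{eq:w} and \eqref{eq:D}, up to a term that is $O(\sigma_g^2)$ in conditional $L^4$ norm, $G_k$ equals
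\[
\Gamma_kN_k-\sigma_g\int_{t_k}^{t_{k+1}}w\times Q\,dW_g .
\]
These two terms are centered and orthogonal, and the second has mean square $4\tau\sigma_g^2$. Therefore
\begin{gather*}
|\E_kG_k|=O(\sigma_g^2),\qquad\E_k|G_k|^4=O(\sigma_g^4),\\
\E_k|G_k|^2=M\sigma_g^2+O(\sigma_g^3),
\end{gather*}
where $M=p^2(\Sigma_1+\Sigma_2)+p_0^2\Sigma_3+4\tau$.

The matrix $I_3-\Gamma_k$ has operator norm at most $1-\gamma_0$. Expanding the second and fourth powers of \eqref{eq:x} gives
\begin{align*}
\E_k|x_{k+1}|^2&\le(1-\gamma_0)|x_k|^2+O(\sigma_g^2),\\
\E_k|x_{k+1}|^4&\le(1-\gamma_0)|x_k|^4+O(\sigma_g^2)|x_k|^2+O(\sigma_g^4).
\end{align*}
The first recursion yields, for $k\ge i$,
\begin{equation}\label{eq:x2}
\E_i|x_k|^2\le4(1-\gamma_0)^{k-i}+O(\sigma_g).
\end{equation}
The second then yields $\limsup_k\E|x_k|^4=O(\sigma_g^2)$.

Since $\hat w_k$ is parallel to $n_k$, the component of $x_k$ orthogonal to $n_k$ has norm $|n_k\times w_k|$. Squaring \eqref{eq:x} thus gives the finer estimate
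\begin{multline*}
\E|x_{k+1}|^2\le\E|x_k|^2-\gamma(2-\gamma)\,\E|n_k\times w_k|^2\\
+M\sigma_g^2+O(\sigma_g^2)\,\E|x_k|+O(\sigma_g^3).
\end{multline*}
Summing over $k$ and using \eqref{eq:x2}, we find that the long-run average of $\E|n_k\times w_k|^2$ is at most $\sigma_g(M/(2p)+o(1))$. By \eqref{eq:sphere} and \eqref{eq:norm}, $d_k^2\le|n_k\times w_k|^2+4|x_k|^4$. Also $\E\delta_k^2=O(\sigma_g^2)$. Hence \eqref{eq:b1} gives
\[
\rms{\hat z-z}^2\le\sigma_g\Big(\frac M{2p}+o(1)\Big).
\]
By \eqref{eq:b2}, \eqref{eq:norm} and \eqref{eq:x2}, the excitation is at most $\sqrt3\,\alpha/2+o(1)$, which is less than $A$ for small $\sigma_g$. The same estimates give \eqref{eq:small} for large $J$, so $h$ and $v$ are bounded in mean square.

It remains to tune the fixed parameters. Choose $p^2=4\tau/(\Sigma_1+\Sigma_2)$ and let $p_0\to0$. Then $M/(2p)\to2\sqrt{\tau(\Sigma_1+\Sigma_2)}$. Finally, let $\tau\to\infty$ and $\alpha\to2A/\sqrt3$. By \eqref{eq:Sigma}, the upper limit is at most $2\sqrt2\,\sigma_a/A$.
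\end{proof}

\section{NUMERICAL ILLUSTRATION}
The following figures are evaluations of the formulas, not simulations. In SI units, take $\sigma_g=10^{-4}$, $\sigma_a=10^{-3}$, $\sigma_b=0.03$ and $B=10^{-4}$. The four terms of \eqref{eq:theta} are $2.2$, $4.0$, $0.6$ and $1.7$~mrad, so the hover scale is set by the gyroscope bias and the accelerometer noise. For $A=1~\mathrm{m/s^2}$, the four terms of \eqref{eq:E} are $0.32$, $0.46$, $0.26$ and $0.51$~mrad, and $\tau_A\approx5$~s. The barometer noise now dominates, and halving $\cE(A)$ takes $2^{7/2}\approx11$ times more horizontal acceleration. These values are scales only. We have not optimized or evaluated the constants $K$ and $C$ of Theorem~\ref{th:upper}.

The lower bounds are fully explicit. The simulation in \cite{baro1} uses IMU samples at $200$~Hz with standard deviation $0.05$, which corresponds to $\sigma_g=\sigma_a\approx3.5\times10^{-3}$. By \eqref{eq:sharpA}, a vehicle with that IMU and no magnetometer cannot sustain flight with an excitation below about $0.15~\mathrm{m/s^2}$, however good its barometer is.

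\section{CONCLUSION}
For the kinematic IMU--barometer model with white noise and bounded gyroscope bias, we replaced the PE hypothesis by a quantitative law. For $Kg\theta_\star\le A\le g$, an rms horizontal acceleration $A$ buys a tilt error of order $\cE(A)$, and no feedback law or estimator achieves a better order. When $\theta_\star\le1/K$, these sensors suffice to right a thrust-propelled vehicle from any attitude and to keep its altitude bounded in mean square, with a tilt of the optimal order $\theta_\star$. The model leaves out torque dynamics, ground clearance, accelerometer bias and aerodynamic information such as rotor drag. Exact constants outside the regime of Theorem~\ref{th:exact}, and the gain from learning a slowly varying bias, are not determined here.

\end{document}
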